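# Memory-Optimal Policy Gradient for Robust Average-Reward MDPs Beyond Rectangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust average-reward Markov decision processes (RAMDPs) ask for a policy whose long-run cost is small under every transition kernel in an ambiguity set. For non-rectangular sets, the main theorem of Wang, Zha, Ho and Petrik (2025) states that $O(\epsilon^{-4})$ calls to a worst-case oracle bring policy gradient within $\epsilon$ of the best stationary policy. This paper proposes Edge Policy Gradient (EPG), a finite-state controller that comes within $\epsilon$ of the best *history-dependent* policy, with no oracle call and no convexity assumption. With $S$ states and $A$ actions it uses
$$S\log_2A+\log_2(1/\epsilon)+O(\log SA)$$
bits of memory, whatever the mixing time. Both leading terms are optimal, including their coefficients. Even to match the best stationary policy on convex, rapidly mixing sets, every method with polynomially many oracle calls needs this much memory, up to $O(\log SA)$ bits. In particular, the earlier theorem cannot hold with a memoryless output. For the history-dependent benchmark, the lower bound persists when the ambiguity set is fully known.

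## 1. Introduction

Robust Markov decision processes guard against estimation error by optimizing against the worst kernel in an *ambiguity set* (Iyengar, 2005; Nilim & El Ghaoui, 2005). Dynamic programming applies when the set is rectangular. Joint confidence regions and shared parameters couple the states, however, and then even evaluating a policy is NP-hard (Wiesemann et al., 2013).

For the average-reward criterion, Wang et al. (2025) proposed Robust Projected Policy Gradient (RP2G). Let $\Psi$ denote the worst-case average cost and $V_1$ its minimum over stationary policies. Their Theorem 3.5 states that, for compact convex ergodic ambiguity sets,
$$\Psi(\text{output})\le V_1+\epsilon\tag{1}$$
after $O(\epsilon^{-4})$ worst-case evaluations. The constant depends on the mixing time and on a mismatch coefficient $M$, and their bound for a single evaluation over a general set is exponential.

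Wang and Si (2026) showed that online learning attains the optimum $V_\infty\le V_1$ over all policies, using unbounded memory. We determine how much memory is needed between these two extremes.

Our first contribution is *Edge Policy Gradient* (EPG), which strengthens (1) to $\Psi\le V_\infty+\epsilon$ and has no inner problem. It uses $A^S\operatorname{poly}(S,A)/\epsilon$ memory states, independently of the mixing time and of $M$ (Theorem 3.3). With slightly more memory, the guarantee holds after $\widetilde O(\epsilon^{-2})$ transitions (Theorem 3.5). A second controller dispenses with ergodicity (Theorem 3.6).

Our second contribution is a matching lower bound for the original guarantee (1). With polynomially many oracle calls, $A^S/(\operatorname{poly}(S,A)\,\epsilon)$ memory states are necessary (Theorem 4.3). The change from stationary policies to controllers is therefore forced.

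Our third contribution is the same lower bound for reaching $V_\infty+\epsilon$ when the ambiguity set is a known polytope and computation is unlimited (Theorem 4.6).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\operatorname{sp}(v)=\max_sv_s-\min_sv_s$ and $x_\pm=\max\{\pm x,0\}$. Total variation distance is $\mathrm{TV}$. Inequalities between vectors or matrices are entrywise. Throughout, $A\ge2$ and $\epsilon\in(0,1]$.

### 1.1. Related Work

**Non-rectangular robust MDPs.** Li et al. (2023) developed gradient methods for the discounted problem. Kitamura et al. (2026) showed that discounted robust objectives need not be subgradient dominant, and that stationary optimization is NP-hard for finite ambiguity sets. Theorem 4.3 is unconditional, uses convex ergodic sets, and covers outputs with memory. The identity $V_\infty=\sup_p\min_\pi J(\pi,p)$, and the idea of obtaining robustness by learning, are due to Wang and Si (2026).

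**Learning with finite memory.** Near-optimal finite-memory learners for average reward are known to exist (Křetínský et al., 2018; 2020). They store estimates of the model. Model-free methods keep on the order of $SA$ numbers (Wei et al., 2020; Zurek & Chen, 2026). A table of $SA$ numbers at precision $\epsilon$ has $\epsilon^{-\Omega(SA)}$ states, whereas the size of EPG is linear in $1/\epsilon$.

Several of our tools are classical. The walk on a single edge is a counter with rarely abandoned end states, as in Hellman and Cover (1970) and Cover and Hellman (1970). Lemma 4.2 adapts their flow argument; see Berg et al. (2024) for a survey. Theorem 3.6 adapts the switching rule of Robbins (1956). Hiding a small well from an oracle follows Nemirovski and Yudin (1983), and counting parameterized machines by sign patterns follows Goldberg and Jerrum (1995).

## 2. Preliminaries

### 2.1. Average-Reward Markov Decision Processes

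There are $S$ states, $A$ actions, an initial distribution, known costs $c_{sas'}\in[0,1]$, and a kernel $p=(p_{sas'})$. For a possibly history-dependent policy $\sigma$, put $c_t=c_{s_ta_ts_{t+1}}$ and
$$J_T(\sigma,p)=\frac1T\,\mathbb E\sum_{t<T}c_t,\qquad J(\sigma,p)=\limsup_{T\to\infty}J_T(\sigma,p),\qquad J^\star(p)=\inf_\sigma J(\sigma,p).$$
Let $\Pi$ be the set of stationary randomized policies and $\Pi_{\rm d}$ the set of the $A^S$ deterministic ones. The transition matrix induced by $\pi$ is $P^\pi$. The ambiguity set is denoted by $\mathcal P$.

**Assumption 2.1.** There is a known integer $\tau\ge1$ such that, for all $p\in\mathcal P$ and $\pi\in\Pi_{\rm d}$, any two rows of $(P^\pi)^\tau$ are within $1/4$ in total variation.

In the setting of Wang et al. (2025) this holds with $\tau=t_{\rm mix}$. It allows transient states, and $\mathcal P$ need not be convex or compact.

### 2.2. Differential Value Functions

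Fix $p\in\mathcal P$. Each $\pi\in\Pi_{\rm d}$ has a unique stationary distribution $d^\pi$, an average cost $J_\pi$, and differential values satisfying
$$q^\pi_{sa}=\sum_{s'}p_{sas'}(c_{sas'}-J_\pi+v^\pi_{s'}),\qquad v^\pi_s=q^\pi_{s\pi(s)}.$$
Averaging against $d^{\pi'}$ gives the performance difference identity
$$J_{\pi'}-J_\pi=\sum_sd^{\pi'}_s\big(q^\pi_{s\pi'(s)}-v^\pi_s\big).\tag{2}$$
We write $g_\pi=J_\pi-J^\star(p)$. We say that the *mismatch is at most* $M$ if $d^\pi\le Md^{\pi'}$ for all $\pi,\pi'\in\Pi_{\rm d}$ under each $p\in\mathcal P$.

### 2.3. Robust Average-Reward Markov Decision Processes

As in Wang et al. (2025), nature fixes one kernel for the whole trajectory, so $\Psi(\sigma)=\sup_{p\in\mathcal P}J(\sigma,p)$.

**Definition 2.2.** An *$m$-state controller* has a memory $y\in[m]$, an initial law $\sigma^{\rm in}(y\mid s_0)$, an action rule $\sigma^{\rm act}(a\mid y,s)$, and an update rule $\sigma^{\rm up}(y'\mid y,s,a,s')$. It uses $\log_2m$ bits.

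The rules are randomized and do not depend on time, so any clock counts toward the memory. One-state controllers are the stationary policies. Let $V_m$ be the infimum of $\Psi$ over $m$-state controllers, and $V_\infty$ the infimum over all policies. Then
$$\sup_{p\in\mathcal P}J^\star(p)\le V_\infty\le V_m\le V_1.\tag{3}$$

## 3. Finite-Memory Policy Gradient for RAMDPs

Section 3.1 describes EPG, and Section 3.2 gives its guarantees under Assumption 2.1. Section 3.3 removes that assumption. All proofs are in the appendices.

### 3.1. Edge Policy Gradient (EPG)

A grid of mesh $1/n$ on $\Pi$ is far too large to serve as a memory. EPG uses only the edges of $\Pi$. Two deterministic policies are *adjacent* if they differ in exactly one state, so each has $D=S(A-1)$ neighbors. Define
$$Z=\{(1-k/n)\pi+(k/n)\pi' : \pi,\pi'\text{ adjacent},\ k=0,\dots,n\}.$$
We call the points of $\Pi_{\rm d}$ *vertices* and the other points of $Z$ *interior*.

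> **Algorithm 1: Edge Policy Gradient**
>
> **Input:** integers $n\ge2$ and $r\ge1$, and a rate $0<\eta\le1/(4\tau)$. Start at any vertex $z_0$.
>
> **For** blocks $j=0,1,\dots$:
> 1. If $z_j$ is a vertex, let $\pi=z_j$. Otherwise let $\pi$ be a uniformly random endpoint of its edge.
> 2. Play $\pi$ for $r$ stages. After each transition, the current stage ends with probability $\eta$.
> 3. Let $c$ be the cost of the last transition. Declare a *strike* with probability $(1+c)/3$.
> 4. After a strike at an interior point, move one grid point away from $\pi$. After a strike at a vertex, move with probability $1/(2n)$ to the first grid point of a uniformly random incident edge. In all other cases stay. Call the result $z_{j+1}$.

The memory holds $z_j$, the chosen endpoint and the stage. Hence $|Z|\le A^SDn$, and EPG is a controller with
$$m\le A^SDnr.\tag{4}$$
It never accesses $\mathcal P$.

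On the edge from $\pi$ to $\pi'$, the expected displacement is about $-(J_{\pi'}-J_\pi)/6$ grid points. By (2), in an ergodic MDP this is a negative multiple of the derivative of $J$ at $\pi$ along that edge. EPG is thus a stochastic coordinate gradient method with a one-bit gradient estimate.

### 3.2. Global Convergence Analysis

Let $H=r/\eta$ be the mean block length. Put $b=(2\eta\tau)^r$ and $f_\pi=(1+J_\pi)/3\in[\frac13,\frac23]$.

**Lemma 3.1** (One block). *Condition on the history before a block and on the policy $\pi$ played in it. Then:*

1. *The law of the final state is within $b$ of $d^\pi$ in total variation.*
2. *The strike probability lies in $[(1-b)f_\pi,(1+b)f_\pi]$.*
3. *The expected total cost is at most $HJ_\pi+2\tau$.*

Let $Q$ be the *ideal chain* on $Z$, in which the strike probability is exactly $f_\pi$. Extend $g$ to $Z$ by setting $g(z)=(g_\pi+g_{\pi'})/2$ in the interior of the edge $\{\pi,\pi'\}$. Thus $g(z)$ is the expected gap of the policy played at $z$.

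**Lemma 3.2** (Stationary gap). *The chain $Q$ is irreducible and reversible. Its stationary law $\mu_Q$ satisfies $\sum_z\mu_Q(z)g(z)\le6S\ln A/n$.*

These two lemmas yield the main guarantee.

**Theorem 3.3.** *Let $\sigma$ be EPG with*
$$n=\lceil24S\ln A/\epsilon\rceil,\qquad\eta=\frac1{2\tau n},\qquad r=1+\lceil\log_2(4A^SD)\rceil.$$
*Then $J(\sigma,p)\le J^\star(p)+\epsilon$ for every $p\in\mathcal P$. Consequently*
$$\Psi(\sigma)\le V_\infty+\epsilon\le V_1+\epsilon.$$
*The controller has $O(A^{S+1}S^3\log^2\!A/\epsilon)$ states, so it uses at most $S\log_2A+\log_2(1/\epsilon)+O(\log SA)$ bits.*

A long-run guarantee could conceal a very long transient. To exclude this, we turn gradient dominance for a *fixed* kernel into a drift inequality.

**Lemma 3.4** (Drift). *Suppose the mismatch is at most $M$, and let $B=M^2SD$. There is a function $U:Z\to[0,42n^2B]$, at most $36nB\ln(1+n)$ on vertices, such that*
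$$g+QU-U\le101\sqrt B/n\quad\text{on }Z.$$

**Theorem 3.5.** *Suppose the mismatch is at most $M$. Let $\sigma$ be EPG with $n=\lceil C_0M^2S\sqrt A/\epsilon\rceil$, $\eta=1/(4\tau)$ and $r=\lceil\log_2(\tau n^4)\rceil$, where $C_0$ is a large absolute constant. There is*
$$T_0=\widetilde O\big(\tau M^5S^3A^{3/2}\epsilon^{-2}\big)$$
*such that $J_T(\sigma,p)\le J^\star(p)+\epsilon\le V_\infty+\epsilon$ for all $p\in\mathcal P$ and $T\ge T_0$. The number of bits is at most*
$$S\log_2A+\log_2(1/\epsilon)+O\big(\log(SAM)+\log\log(4\tau/\epsilon)\big).$$

### 3.3. Beyond Ergodicity

If only the long-run cost matters, mixing can be dropped for an extra $\log\log(1/\epsilon)$ term in the number of bits.

**Theorem 3.6.** *In place of Assumption 2.1, suppose that for every $p\in\mathcal P$ the optimality equation*
$$J^\star(p)+v_s=\min_a\sum_{s'}p_{sas'}(c_{sas'}+v_{s'})\quad\text{for all }s$$
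*has a solution with $\operatorname{sp}(v)\le\tau$, where $\tau\ge1$ is known. Then an explicit controller with $O\big(A^S(S\log A+\log(1/\epsilon))/\epsilon\big)$ states satisfies $J(\sigma,p)\le J^\star(p)+\epsilon$ for all $p\in\mathcal P$.*

Every weakly communicating kernel has such a solution for some $\tau$ (Puterman, 2014). Individual policies may be periodic or multichain.

## 4. Memory Versus Worst-Case Transition Evaluation

We now show that worst-case evaluations cannot substitute for memory. Section 4.1 introduces the hard kernels. Sections 4.2 and 4.3 treat oracle access and full knowledge, respectively.

Call $\mathcal P$ *regular* if it is compact and convex and all its transition probabilities lie in $[\frac1{2S},\frac3{2S}]$. Any two rows of $P^\pi$ are then within $1/2$ in total variation, so Assumption 2.1 holds with $\tau=2$. Regular sets also meet the hypotheses of Wang et al. (2025). Their mixing time, mismatch coefficient and fundamental-matrix norm are all at most $3$.

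### 4.1. General Properties

Let $S=\ell+2k+2$ with $\ell\ge2$ and $k\ge1$. For $\epsilon\le1/(18S^2)$, put
$$\Delta=9S^2\epsilon,\quad\kappa=\tfrac18,\quad\delta=24S^2\sqrt\epsilon,\quad V=\frac1S-\frac{\ell\Delta}{S^2},\quad\mathcal G=(2\delta\mathbb Z)^k\cap[0,1]^k.$$
Then $\Delta\le1/2$, $\kappa^2\delta^2=S^2\Delta$ and $|\mathcal G|\ge(2\delta)^{-k}$.

The states are $j\in[\ell]$, pairs $u_i,u_i'$ for $i\in[k]$, and two further states $\mathsf b$ and $\mathsf o$. The initial distribution is uniform, and $c_{sas'}=\mathbf 1\{s'=\mathsf b\}$.

We write kernels as $p_{sas'}=(1+\xi_{sas'})/S$ and specify only $\xi_{ja\mathsf b}$, $\xi_{u_iau_i'}$, $\xi_{u_ia\mathsf b}$ and $\xi_{u_i'a\mathsf b}$. The entry $\xi_{sa\mathsf o}$ makes each row of $\xi$ sum to zero, and all other entries vanish. For $x\in[0,1]^k$ and $\theta\in[A]^\ell$, define $p^{x,\theta}$ by
$$\xi_{ja\mathsf b}=-\Delta\mathbf 1\{a=\theta_j\},\qquad\xi_{u_iau_i'}=\xi_{u_i'a\mathsf b}=\kappa x_i,\qquad\xi_{u_ia\mathsf b}=-\kappa x_i-\kappa^2x_i^2/S.$$
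A *mistake* occurs at time $t$ if $s_t\in[\ell]$ and $a_t\ne\theta_{s_t}$. For a controller $\sigma$ run under $p^{x,\theta}$, and $\beta\in(0,1)$, let
$$\mathcal E_\beta(\sigma,x,\theta)=S(1-\beta)\sum_{t\ge0}\beta^t\Pr(\text{mistake at time }t+1).$$
We say that $(\sigma,\beta)$ *serves* $(x,\theta)$ if $\mathcal E_\beta(\sigma,x,\theta)<1/8$.

**Lemma 4.1** (Costs). *For $\pi\in\Pi$ and any kernel of the above form, let $\bar\xi_{ss'}=\sum_a\pi_{sa}\xi_{sas'}$. Then*
$$J(\pi,p)=\frac1S+\frac1{S^2}\sum_s\bar\xi_{s\mathsf b}+\frac1{S^3}\sum_i\bar\xi_{u_iu_i'}\,\bar\xi_{u_i'\mathsf b}.\tag{5}$$
*Moreover, $J^\star(p^{x,\theta})=V$. If a controller satisfies $J(\sigma,p^{x,\theta})\le V+\epsilon$, then $(\sigma,\beta)$ serves $(x,\theta)$ for all $\beta$ close enough to $1$.*

**Lemma 4.2** (Capacity of a controller). *Fix an $m$-state controller $\sigma$, and fix $\beta$ and $x$. Then $(\sigma,\beta)$ serves $(x,\theta)$ for at most $\max\{1,243\,mS^3\epsilon\}$ values of $\theta$.*

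### 4.2. Ambiguity Sets Given by an Oracle

A *worst-case oracle* receives $\pi\in\Pi$ and returns an exact maximizer of $J(\pi,\cdot)$ over $\mathcal P$. An *oracle method* knows everything except $\mathcal P$, which it accesses by adaptive oracle calls. It may randomize and use unlimited computation. RP2G is such a method.

**Theorem 4.3.** *Let $k\ge1$, $S\ge2k+4$ and $\epsilon\le1/(18S^2)$. Suppose an oracle method makes at most $\frac14(48S^2\sqrt\epsilon)^{-k}$ calls and outputs an $m$-state controller. Suppose it achieves (1) with probability at least $2/3$, for every regular $\mathcal P$ and every worst-case oracle. Then*
$$m\ge\frac{A^{S-2k-2}}{600\,S^3\epsilon}.$$

Combining this bound with Theorem 3.3 locates the threshold.

**Corollary 4.4.** *For every integer $\alpha\ge1$ there is $\alpha'$ with the following property. If $S\ge\alpha'$ and $\epsilon\le(SA)^{-\alpha'}$, the least memory with which (1) can be achieved on regular sets, using at most $(SA/\epsilon)^\alpha$ oracle calls, is*
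$$S\log_2A+\log_2(1/\epsilon)\pm O_\alpha(\log SA)\ \text{ bits}.$$
*EPG attains this bound with no calls.*

*Remark 4.5.* Take $k=9$, $S=22$ and $m=1$. Then a stationary output requires $\Omega(\epsilon^{-9/2})$ calls on regular sets of a fixed size. Theorem 3.5 of Wang et al. (2025) therefore fails in its stated generality. The proof of their gradient dominance theorem treats only the case of a unique worst-case kernel. Kitamura et al. (2026) showed, for discounted problems, that the property holds in that case and can fail otherwise.

### 4.3. Fully Known Ambiguity Sets

With full knowledge and unlimited computation, $V_1$ can be reached without memory. The same is not true of $V_\infty$.

**Theorem 4.6.** *Fix $S\ge14$ and $A\ge2$. For every sufficiently small $\epsilon$ there is a regular polytope $\mathcal P$ on which every $m$-state controller with $\Psi(\sigma)\le V_\infty+\epsilon$ has*
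$$m>\frac{A^{S-12}}{500\,S^3\epsilon}.$$

Together with Theorem 3.3, this shows that for large $m$ the supremum of $V_m-V_\infty$ over regular sets is $A^S/m$, up to factors polynomial in $S$ and $A$.

## 5. Conclusion

A policy gradient walk on the edges of the policy polytope solves non-rectangular RAMDPs without worst-case evaluations. Its memory is optimal up to $O(\log SA)$ bits, even against methods that make polynomially many evaluations and aim only for the stationary optimum. The guarantees rely on nature fixing one kernel. It remains open whether a polynomial horizon is possible at this memory size without the $\log M$ term of Theorem 3.5, or under the hypothesis of Theorem 3.6.

## A. Table of Constants

| Symbol | Value | Role |
|---|---|---|
| $D$ | $S(A-1)$ | Degree of a vertex |
| $H$ | $r/\eta$ | Mean block length |
| $b$ | $(2\eta\tau)^r$ | Sampling bias of a block |
| $f_\pi$ | $(1+J_\pi)/3$ | Ideal strike probability |
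| $B$ | $M^2SD$ | Gradient dominance constant |
| $\Delta$ | $9S^2\epsilon$ | Signal size in the hard kernels |
| $\delta$ | $24S^2\sqrt\epsilon$ | Half the spacing of $\mathcal G$ |

## B. Auxiliary Lemmas

**Lemma B.1.** *Under Assumption 2.1, fix $p\in\mathcal P$ and $\pi\in\Pi_{\rm d}$. Let $\psi_t$ be the largest total variation distance between two rows of $(P^\pi)^t$.*

1. *The sequence $\psi_t$ is nonincreasing and submultiplicative. Also $\sum_{t\ge0}\psi_t\le2\tau$ and $\operatorname{sp}(v^\pi)\le2\tau$.*
2. *There is an optimal $\pi^\star\in\Pi_{\rm d}$ with $h_{sa}:=q^{\pi^\star}_{sa}-v^{\pi^\star}_s\in[0,3\tau]$ and $g_\pi=\sum_sd^\pi_sh_{s\pi(s)}$.*
3. *Every policy satisfies $\big|\mathbb E\sum_{t<T}(c_t-J^\star(p)-h_{s_ta_t})\big|\le2\tau$ for every $T$.*

*Proof.* The number $\psi_t$ is a Dobrushin coefficient, so it is nonincreasing and submultiplicative. Thus $\psi_t\le4^{-\lfloor t/\tau\rfloor}$. If $c^\pi$ is the vector of expected one-step costs, then $v^\pi=\sum_t(P^\pi)^t(c^\pi-J_\pi\mathbf 1)$ up to a constant. The $t$-th term has span at most $\psi_t$, which proves part 1.

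The MDP is unichain, so its optimality equation has a solution, and a greedy policy $\pi^\star$ is optimal (Puterman, 2014, Section 8.4). That solution equals $v^{\pi^\star}$ up to a constant. Hence $0\le h\le1+2\tau$, and the formula for $g_\pi$ is (2). The sum in part 3 telescopes to $\mathbb E[v^{\pi^\star}_{s_0}-v^{\pi^\star}_{s_T}]$. ∎

**Lemma B.2** (cf. O'Cinneide, 1993). *Let $Q$ and $\widetilde Q$ be stochastic matrices on $N$ states, with $Q$ irreducible. Suppose $(1-b)Q\le\widetilde Q\le(1+b)Q$ off the diagonal, where $b\le1/(4N)$. Then their stationary laws satisfy $\mu_{\widetilde Q}\le2\mu_Q$.*

*Proof.* By the Markov chain tree theorem, the stationary probability of a state is proportional to a sum, over spanning trees rooted there, of products of $N-1$ off-diagonal entries. The ratio of the two laws is therefore at most $\big(\frac{1+b}{1-b}\big)^{N-1}\le e^{1/2}$. ∎

**Lemma B.3** (Warren, 1968; in this form, Goldberg & Jerrum, 1995). *Consider $L$ real polynomials of degree at most $d\ge1$ in $N\le L$ variables. They realize at most $(8edL/N)^N$ sign vectors in $\{-,0,+\}^L$.*

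## C. Omitted Proofs in Section 3

Throughout this appendix $p\in\mathcal P$ is fixed, and $J^\star=J^\star(p)$.

**Proof of Lemma 3.1.** Count time from the start of the block. Its length is $L=L_1+\dots+L_r$, where the $L_i$ are geometric on $\{1,2,\dots\}$ and are independent of each other and of the trajectory under $\pi$. The laws of $s_{L-1}$ and $s_L$ are therefore within
$$\mathbb E\psi_{L-1}\le\prod_i\mathbb E\psi_{L_i-1}\le\Big(\eta\sum_t\psi_t\Big)^r\le b$$
of $d^\pi$. So the expected last cost is within $b$ of $J_\pi$, and the strike probability is within $b/3\le bf_\pi$ of $f_\pi$. Finally, $\mathbb E\sum_{t<L}(c_t-J_\pi)=\mathbb E[v^\pi_{s_0}-v^\pi_{s_L}]\le2\tau$. ∎

**Proof of Lemma 3.2.** Irreducibility holds because the edge graph is connected. Put $w_\pi=(f_{\pi^\star}/f_\pi)^n$ and $W=\sum_\pi w_\pi\ge1$.

Give the vertex $\pi$ weight $Dnw_\pi$. Give the $k$-th interior point from $\pi$ toward $\pi'$ weight $w_\pi\varrho^k$, where $\varrho=f_\pi/f_{\pi'}$. This does not depend on the orientation, since $w_\pi\varrho^n=w_{\pi'}$.

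In the interior, $k$ increases with probability $f_\pi/2$ and decreases with probability $f_{\pi'}/2$. The vertex $\pi$ enters a given edge with probability $f_\pi/(2nD)$. Hence the flow between positions $k$ and $k+1$ is $w_\pi\varrho^kf_\pi/2$ in each direction, and $\mu_Q$ is proportional to these weights.

Since $f_{\pi^\star}/f_\pi\le1-g_\pi/2$, we have $g_\pi\le\frac2n\ln\frac1{w_\pi}$. The entropy bound then gives
$$\bar g:=\sum_\pi\frac{w_\pi}Wg_\pi\le\frac2n\sum_\pi\frac{w_\pi}W\ln\frac W{w_\pi}\le\frac{2S\ln A}n.$$

Orient each edge so that $\Gamma=g_{\pi'}-g_\pi\ge0$. Then $\varrho\le1-\Gamma/2$, and the interior of the edge contributes
$$\sum_{k=1}^{n-1}w_\pi\varrho^k(g_\pi+\Gamma/2)\le w_\pi(ng_\pi+1)$$
to the weighted sum of $g$. The whole weighted sum is thus at most $DW(2n\bar g+1)$. The total weight is at least $DnW$. The ratio is at most $(4S\ln A+1)/n\le6S\ln A/n$. ∎

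**Proof of Theorem 3.3.** The parameters give $b=n^{-r}\le1/(4A^SDn)\le1/(4|Z|)$.

The pair consisting of $z_j$ and the MDP state at the start of block $j$ is a finite Markov chain. Let $\mu$ be the Cesàro limit of its laws, which is stationary. The $Z$-marginal of $\mu$ is stationary for
$$\widetilde Q(z,z')=\sum_s\mu(s\mid z)\Pr(z_{j+1}=z'\mid z_j=z,\ s),$$
where $\mu(\cdot\mid z)$ is chosen arbitrarily if $z$ has mass zero. By Lemma 3.1, $\widetilde Q$ satisfies the hypothesis of Lemma B.2. Lemma 3.2 now gives
$$\lim_{K\to\infty}\frac1K\sum_{j<K}\mathbb Eg(z_j)\le\frac{12S\ln A}n.$$

By Lemma 3.1, the first $K$ blocks have expected cost at most $KHJ^\star+H\sum_{j<K}\mathbb Eg(z_j)+2\tau K$. Their total length is a sum of i.i.d. variables, and differs from $KH$ by $O(\sqrt K)$ in mean. Taking $K=\lfloor T/H\rfloor$ and letting $T\to\infty$ yields
$$J(\sigma,p)-J^\star\le\frac{12S\ln A}n+\frac{2\tau}H\le\frac\epsilon2+\frac1{nr}\le\epsilon.$$
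The remaining claims follow from (3) and (4). ∎

**Proof of Lemma 3.4.** Let $\lambda=\sqrt B/n\ge1/n$. On vertices set
$$U(\pi)=36nB\ln(1+g_\pi/\lambda).$$
At an interior point, let $U$ be the expected sum of $g$ along the ideal chain before it hits a vertex, plus the expected value of $U$ at that vertex. Then $g+QU-U=0$ in the interior.

*Range of $U$.* From an interior point, the chain steps in the direction of its drift (either direction if there is none) with probability at least $1/6$. It then reaches the vertex on that side before returning with probability at least $1/n$. Each point is therefore visited at most $6n$ times in expectation. So $U\le36nB\ln(1+n)+6n^2\le42n^2B$.

*One edge.* Fix a vertex $\pi$ and a neighbor $\pi'$. Number the positions $0,\dots,n$ starting from $\pi$. Let $\Gamma=g_{\pi'}-g_\pi$ and $\varrho=f_\pi/f_{\pi'}$, so that $\varrho^{-1}=1+\Gamma/(3f_\pi)$.

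From position $1$, the probability of hitting $\pi'$ before $\pi$ is $\chi=1/\sum_{i<n}\varrho^{-i}$. If $\Gamma<0$, then $\chi\ge1-\varrho^{-1}\ge|\Gamma|/2$. If $\Gamma>0$, then $\varrho^{-i}\ge i\Gamma/2$, so $\chi\Gamma\le8/n^2$. In all cases
$$\chi\Gamma\le8/n^2-\Gamma_-^2/2.\tag{6}$$

Let $G(i,k)$ be the expected number of visits to $k$, starting from $i$, before a vertex is hit. The sequence $\varrho^{-\text{position}}$ is a martingale, so absorption at $0$ from $k$ has probability at most $\min\{1,\varrho^{-k}\}$. That probability equals $G(k,1)f_{\pi'}/2$. By reversibility,
$$G(1,k)=\varrho^{k-1}G(k,1)\le6\min\{1,\varrho\}^{k-1}.$$
When $\Gamma>0$ we also have $1-\varrho\ge\Gamma/2$. The expected sum of $g$ from position $1$ is therefore
$$\sum_{k=1}^{n-1}G(1,k)(g_\pi+\Gamma/2)\le6ng_\pi+6.\tag{7}$$

*Gradient dominance.* Let $\pi^s$ be $\pi$ with its action at $s$ replaced by $\pi^\star(s)$. Applying (2) to $\pi^\star$ and to each $\pi^s$ gives
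$$g_\pi\le\sum_sd^{\pi^\star}_s\big(v^\pi_s-q^\pi_{s\pi^\star(s)}\big)_+\le M\sum_s(J_\pi-J_{\pi^s})_+.$$
By Cauchy–Schwarz, the average of $\Gamma_-^2$ over the $D$ neighbors of $\pi$ is at least $g_\pi^2/B$.

*Drift at a vertex.* The chain leaves $\pi$ with probability between $1/(6n)$ and $1/(3n)$. By concavity, $U(\pi')-U(\pi)\le36nB\,\Gamma/(g_\pi+\lambda)$. Using (6) and (7),
$$
\begin{aligned}
(g+QU-U)(\pi)&\le g_\pi+\frac{6ng_\pi+6}{3n}+\frac{36nB}{g_\pi+\lambda}\Big(\frac8{3n^3}-\frac{g_\pi^2}{12nB}\Big)\\
&=\frac{3g_\pi\lambda+96\lambda^2}{g_\pi+\lambda}+\frac2n\le101\lambda.\qquad\blacksquare
\end{aligned}
$$

**Proof of Theorem 3.5.** Here $b\le1/(\tau n^4)$, $H=4\tau r$ and $n\ge\sqrt B$. Let $\mathcal F_j$ be the history up to the start of block $j$, before its endpoint is drawn. By Lemma 3.1, the conditional law of $z_{j+1}$ is within $b$ of $Q(z_j,\cdot)$ in total variation. Lemma 3.4 then gives
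$$g(z_j)+\mathbb E[U(z_{j+1})\mid\mathcal F_j]-U(z_j)\le101\sqrt B/n+42n^2Bb\le143\sqrt B/n.\tag{8}$$

Let $N$ be the number of blocks that start before time $T$, so that $\{N>j\}\in\mathcal F_j$. The last of these blocks overshoots $T$ by at most $H$ in mean. Wald's identity gives $\mathbb EN\le T/H+1$. Summing (8) over $j\le N$,
$$\mathbb E\sum_{j=0}^Ng(z_j)\le36nB\ln(1+n)+\frac{143\sqrt B}n\Big(\frac TH+2\Big).\tag{9}$$

Let $X_j\ge0$ be the sum of $h_{s_ta_t}$ over block $j$. Lemma B.1 gives $\mathbb EX_0\le H+2\tau$.

For $j\ge1$, condition on $\mathcal F_{j-1}$ and on the policy $\pi$ of block $j-1$. The initial state of block $j$ has law at most $d^\pi+\omega$, for a nonnegative vector $\omega$ of mass at most $b$. Now condition also on whether a strike occurred. Both outcomes have probability in $[\frac13,\frac23]$ given the trajectory, so this multiplies the law by at most $2$.

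The policy $\pi'$ of block $j$ is then determined by fresh randomness. Given $\pi'$, the initial law is at most $2Md^{\pi'}+2\omega$. Since $d^{\pi'}$ is invariant during the block,
$$\mathbb E[X_j\mid\mathcal F_{j-1}]\le2HM\,\mathbb E[g(z_j)\mid\mathcal F_{j-1}]+6H\tau b.$$

Multiply by the $\mathcal F_{j-1}$-measurable indicator of $\{N\ge j\}$ and sum over $j\ge1$. Blocks $0,\dots,N$ cover all times before $T$, and $h\ge0$. Lemma B.1 and (9) therefore give
$$J_T(\sigma,p)-J^\star\le C\Big(\frac{M\sqrt B}n+\frac{MBnH\ln(1+n)}T\Big)$$
for an absolute constant $C$. Since $\sqrt B\le MS\sqrt A$, the first term is at most $\epsilon/2$ when $C_0\ge2C$. The second is at most $\epsilon/2$ for $T\ge T_0:=2CMBnH\ln(1+n)/\epsilon$. The memory bound follows from (4). ∎

**Proof of Theorem 3.6.** Put $x_t=1-c_t$, $R^\star=1-J^\star$ and $R=R^\star-\epsilon/2$. The guarantee is trivial if $R\le0$, so assume $R>0$.

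*The controller.* Let $n=\lceil C_1(S\ln A+\ln(1/\epsilon))/\epsilon\rceil\ge2$ for a large absolute constant $C_1$, and let $\eta=1/(2\tau n^2)$. The memory holds a deterministic policy, which is played, and a counter in $\{0,\dots,n-1\}$.

After each transition, a *reset* occurs with probability $1-e^{-\eta x_t}$. Independently, a *tick* occurs with probability $\eta$. A reset sets the counter to zero, and a tick without a reset increments it. On reaching $n$, the counter returns to zero and the controller moves to the next policy in a fixed cyclic order. This ends a *phase*. There are $A^Sn$ states.

*An optimal phase is long.* Suppose a greedy policy for the optimality equation is being played. From any state, let $L$ be the number of steps up to and including the first tick or reset. Let $\varphi$ be the probability that there is no reset at that step. Then $\mathbb EL\ge1/(2\eta)$ and $\varphi\le\eta\mathbb EL$.

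Optional stopping in the optimality equation gives $\mathbb E\sum_{t<L}x_t\ge R^\star\mathbb EL-\tau$. Hence
$$1-\varphi=\mathbb E\sum_{t<L}(1-e^{-\eta x_t})\ge(1-\eta)\eta(R^\star\mathbb EL-\tau)\ge R^\star\varphi-2\eta\tau.$$
Thus $\varphi\le(1+n^{-2})/(1+R^\star)$. An attempt to climb from $0$ to $n$ without a reset succeeds with conditional probability at most $2(1+R^\star)^{-n}$. Each attempt lasts at least $1/(2\eta)$ steps in conditional mean. The phase therefore has expected length at least $(1+R^\star)^n/(4\eta)$.

*No phase loses much.* Take any policy and initial state, and condition on the infinite trajectory that the policy would generate. Let $W_0=\lceil n/(\eta(1+R))\rceil$, and cut the trajectory into windows of length $W=n+W_0\le2n/\eta$. Call a window *poor* if its sum of $x_t$ is below $RW$.

In a poor window, exactly $n$ ticks and no reset occur with probability at least
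$$\binom Wn\eta^n(1-\eta)^{W_0}e^{-\eta RW}\ge\frac{(n/(1+R))^n}{n!}\,e^{-n-\eta(2n+3)}\ge\frac{(1+R)^{-n}}{8\sqrt n}=:q_0.$$
Here we used $1-\eta\ge e^{-\eta-\eta^2}$, $\eta(2n+3)\le1$ and $n!\le e\sqrt n(n/e)^n$.

This event ends the phase, so the phase enters at most $1/q_0$ poor windows in expectation. Completed windows that are not poor contribute at most zero to $\sum(R-x_t)$. Each poor window, and the final incomplete window, contributes at most $W$. Therefore
$$\mathbb E\sum_{\text{phase}}(R-x_t)\le2W/q_0\le32\,n^{3/2}(1+R)^n/\eta.$$

*A full cycle.* Over a cycle of $A^S$ phases, the expectation of $\sum(R-x_t)$ divided by the expected length is at most
$$128A^Sn^{3/2}\Big(\frac{1+R}{1+R^\star}\Big)^n\le128A^Sn^{3/2}e^{-n\epsilon/4}\le\epsilon/2,$$
provided $C_1$ is large enough. Since $c_t-J^\star-\epsilon=R-x_t-\epsilon/2$, the sum of $c_t-J^\star-\epsilon$ over a cycle has nonpositive conditional mean.

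Sum over the cycles that begin before time $T$. The expected overshoot is bounded independently of $T$, because any $n$ consecutive steps end a phase with probability at least $(\eta e^{-\eta})^n$. Thus $\mathbb E\sum_{t<T}(c_t-J^\star-\epsilon)$ is bounded above uniformly in $T$. ∎

## D. Omitted Proofs in Section 4

**Proof of Lemma 4.1.** Each state $j\in[\ell]$ and each $u_i$ is entered with probability $1/S$ from every state-action pair. These states therefore have stationary mass $1/S$, and $u_i'$ has mass $1/S+\bar\xi_{u_iu_i'}/S^2$. Substituting into $J=\sum_sd_s(1+\bar\xi_{s\mathsf b})/S$ proves (5).

Under $p^{x,\theta}$ and any policy, these states have the same masses at every time $t\ge2$. The contributions of $\xi_{u_ia\mathsf b}$ and $\xi_{u_i'a\mathsf b}$ cancel, so
$$\mathbb Ec_t=V+\frac\Delta S\Pr(\text{mistake at time }t).$$
This gives $J^\star(p^{x,\theta})=V$. For a controller, the long-run frequency of mistakes exists because $(y_t,s_t)$ is a finite Markov chain. If $J\le V+\epsilon$, that frequency is at most $S\epsilon/\Delta=1/(9S)$. Cesàro convergence implies Abel convergence, so $\lim_{\beta\to1}\mathcal E_\beta\le1/9<1/8$. ∎

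**Proof of Lemma 4.2.** Suppose $N\ge2$ values of $\theta$ are served, and consider only these values. Let $P^\theta$ be the transition matrix of $\omega_t=(y_t,s_t)$, and let $\mu_0$ be its initial law. Then $\mu^\theta=(1-\beta)\mu_0(I-\beta P^\theta)^{-1}$ is stationary for
$$K^\theta=\beta P^\theta+(1-\beta)\mathbf 1\mu_0.$$
We have $K^\theta\le\gamma K^{\theta'}$ for all $\theta,\theta'$, where $\gamma=1/(1-\Delta)$ and $\ln\gamma\le2\Delta$. These chains share the set $\Omega$ of states reachable from $\mu_0$, and each is irreducible on $\Omega$.

*The pair $\omega$ identifies $\theta$.* For $j\in[\ell]$ define
$$\phi_j(a'\mid y,s)=\sum_{a,y'}\sigma^{\rm act}(a\mid y,s)\,\sigma^{\rm up}(y'\mid y,s,a,j)\,\sigma^{\rm act}(a'\mid y',j).$$
This is a distribution over $a'$ that does not depend on $\theta$. Since $p_{saj}=1/S$,
$$\mathcal E_\beta(\sigma,x,\theta)=\sum_\omega\mu^\theta(\omega)\sum_{j\le\ell}\big(1-\phi_j(\theta_j\mid\omega)\big).\tag{10}$$

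Draw $\theta$ uniformly and then $\omega\sim\mu^\theta$. By (10) and a union bound, the guess $\hat\theta_j\sim\phi_j(\cdot\mid\omega)$, $j\in[\ell]$, recovers $\theta$ with error probability below $1/8$.

Let $\nu=\sum_\theta\mu^\theta$, so that the posterior is $w_\theta=\mu^\theta/\nu$. Every guess has error probability at least $\mathbb E[1-\max_\theta w_\theta(\omega)]$. Hence $\max_\theta w_\theta(\omega)\ge3/4$ with probability at least $1/2$. The true value then has posterior at least $3/4$ with probability at least $3/8$. So at least $3N/8$ values of $\theta$ satisfy $\max_\omega w_\theta(\omega)\ge3/4$.

*A large posterior needs many states.* Fix such a $\theta$. Let $u>u'$ be consecutive values of $w_\theta$ on $\Omega$, and let $C=\{\omega\in\Omega:w_\theta(\omega)\ge u\}$. For each $\theta'$, the stationary flow $F^{\theta'}>0$ out of $C$ equals the flow into $C$. Computing the flows first outward and then inward gives
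$$\sum_{\theta'}F^{\theta'}\le\gamma\sum_{\omega\in C}\nu(\omega)K^\theta(\omega,\Omega\setminus C)\le\frac{\gamma F^\theta}u,$$
$$\sum_{\theta'}F^{\theta'}\ge\frac1\gamma\sum_{\omega\in\Omega\setminus C}\nu(\omega)K^\theta(\omega,C)\ge\frac{F^\theta}{\gamma u'}.$$
Thus $u\le\gamma^2u'$.

The mean of $w_\theta$ is $1/N$, so its minimum is at most $1/2$. It follows that $w_\theta>1/2$ on at least $\ln(3/2)/(2\ln\gamma)$ states. These sets of states are disjoint for different $\theta$. Therefore
$$mS\ge\frac{3N}8\cdot\frac{\ln(3/2)}{4\Delta},$$
and $N\le27mS\Delta=243\,mS^3\epsilon$. ∎

**Proof of Theorem 4.3.** We construct decoy kernels that conceal $\theta$ from the oracle method.

*Decoys.* Write $\hat a=\mathbf 1\{a=1\}$. For $x\in[0,1]^k$ and $e\in\{-1,1\}^k$, define $\tilde p^{x,e}$ by $\xi_{ja\mathsf b}=0$ and
$$\xi_{u_iau_i'}=\kappa e_i(1+x_i-\hat a),\qquad\xi_{u_i'a\mathsf b}=\kappa e_i\hat a,\qquad\xi_{u_ia\mathsf b}=-\kappa e_i\hat a+\frac{\kappa^2}S\big(x_i(\hat a-x_i)-\hat a\big).$$
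For $\pi\in\Pi$, let $\alpha_i$ and $\alpha_i'$ be the probabilities of action $1$ at $u_i$ and $u_i'$. By (5),
$$J(\pi,\tilde p^{x,e})=\frac1S+\sum_i\Big[\Big(\frac{\kappa e_i}{S^2}+\frac{\kappa^2}{S^3}\Big)(\alpha_i'-\alpha_i)-\frac{\kappa^2}{S^3}(\alpha_i-x_i)(\alpha_i'-x_i)\Big].\tag{11}$$
This is maximized by $x(\pi)=(\alpha+\alpha')/2$ and $e_i(\pi)=\operatorname{sign}(\alpha_i'-\alpha_i)$, with $\operatorname{sign}0=1$. The maximum is at least $1/S$, whereas $J(\pi,p^{0,\theta})\le1/S$.

*The ambiguity sets.* For $\zeta\in\mathcal G$ and $\theta\in[A]^\ell$, let
$$\mathcal P_{\zeta,\theta}=\operatorname{conv}\Big(\{p^{0,\theta}\}\cup\{\tilde p^{x,e}:\|x-\zeta\|_\infty\ge\delta\}\Big).$$
The generators form a compact set, and all their entries satisfy $|\xi|\le1/2$. So $\mathcal P_{\zeta,\theta}$ is regular.

For stationary $\pi$, the maximum of $J(\pi,\cdot)$ is attained at a generator. To see this, note that each generator has $\bar\xi_{u_iu_i'}=e_iY_i$ with $Y_i\ge0$, and $\bar\xi_{u_i'\mathsf b}=\kappa\alpha_i'e_i$. For $p^{0,\theta}$ we take $e_i=Y_i=0$. Writing a convex combination as an expectation, its product term in (5) is
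$$\kappa\alpha_i'\,\mathbb E[e_i]\,\mathbb E[e_iY_i]\le\kappa\alpha_i'\,\mathbb E[Y_i]=\mathbb E\big[\bar\xi_{u_iu_i'}\bar\xi_{u_i'\mathsf b}\big].$$
The other terms of (5) are affine, which proves the claim. It has two consequences.

* If $\|x(\pi)-\zeta\|_\infty\ge\delta$, then $\tilde p^{x(\pi),e(\pi)}$ is an exact worst case for $\pi$. We let the oracle return this kernel, which depends on neither $\zeta$ nor $\theta$.
* The policy with $\alpha=\alpha'=\zeta$ that plays $\theta_j$ at each $j$ has cost $V$ under $p^{0,\theta}$. By (11), its cost under each decoy in the set is at most $1/S-\kappa^2\delta^2/S^3\le V$. With Lemma 4.1, this gives $V_1=V$.

*The bound.* Draw $\zeta$ and $\theta$ independently and uniformly, and fix the randomness of the method. Consider the reference run in which every query $\pi$ receives the answer $\tilde p^{x(\pi),e(\pi)}$. Its queries and its output $\sigma_0$ do not depend on $(\zeta,\theta)$.

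Each query satisfies $\|x(\pi)-\zeta\|_\infty<\delta$ for at most one $\zeta\in\mathcal G$, and there are at most $|\mathcal G|/4$ queries. So the actual run differs from the reference run with probability at most $1/4$.

When the runs agree, success requires $J(\sigma_0,p^{0,\theta})\le V+\epsilon$. By Lemma 4.1, a single $\beta$ close to $1$ makes $(\sigma_0,\beta)$ serve $(0,\theta)$ for all such $\theta$. Lemma 4.2 gives
$$\frac23\le\frac14+\frac{\max\{1,243\,mS^3\epsilon\}}{A^\ell}.$$
Since $A^\ell\ge4$, this forces $243\,mS^3\epsilon\ge\frac5{12}A^\ell$, and the theorem follows. ∎

**Proof of Corollary 4.4.** Take $k=2\alpha+1$. The call budget of Theorem 4.3 is then $\frac14(48S^2)^{-k}\epsilon^{-\alpha-1/2}$. This exceeds $(SA/\epsilon)^\alpha$ when $\epsilon\le(SA)^{-\alpha'}$ and $\alpha'$ is large enough. Taking logarithms in Theorems 4.3 and 3.3 gives the result. ∎

**Proof of Theorem 4.6.** Take $k=5$ and $\ell=S-12$. For each labeling $\Theta:\mathcal G\to[A]^\ell$, define the regular polytope
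$$\mathcal P_\Theta=\operatorname{conv}\{p^{x,\Theta(x)}:x\in\mathcal G\}.$$

*The value is $V$.* Consider a convex combination $p$ whose largest weight $\lambda$ is at $x^\ast$. Let $x,x'$ be independent draws from the weights. They coincide with probability at most $\lambda$, so
$$\sum_i\operatorname{Var}(x_i)=\tfrac12\mathbb E\|x-x'\|_2^2\ge2\delta^2(1-\lambda).$$
By (5), a stationary policy that plays $\Theta(x^\ast)$ on $[\ell]$ has
$$J(\pi,p)\le\frac1S-\lambda\frac{\ell\Delta}{S^2}-\frac{\kappa^2}{S^3}\sum_i\operatorname{Var}(x_i)\le\frac1S-\lambda\frac{\ell\Delta}{S^2}-(1-\lambda)\frac{2\Delta}S\le V.$$
The generators have $J^\star=V$. Theorem 3.3 and (3) thus give $V_\infty=V$ for every $\Theta$.

*Counting.* Let $m=\lfloor A^\ell/(500S^3\epsilon)\rfloor$. Smaller controllers can be padded to $m$ states. Suppose that every $\mathcal P_\Theta$ has an $m$-state controller with $\Psi\le V+\epsilon$. By Lemma 4.1, for each $\Theta$ some pair $(\sigma,\beta)$ serves $(x,\Theta(x))$ for all $x\in\mathcal G$.

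By Lemma 4.2, any pair $(\sigma,\beta)$ serves at most $A^\ell/2$ values of $\theta$ at each $x$. Its served set therefore contains the graphs of at most a $2^{-|\mathcal G|}$ fraction of the labelings. So there must be at least $2^{|\mathcal G|}$ distinct served sets.

By (10), the served set is determined by the signs of the $|\mathcal G|A^\ell$ expressions
$$\det(I-\beta P^{x,\theta})\,\big(\mathcal E_\beta(\sigma,x,\theta)-\tfrac18\big),$$
where $P^{x,\theta}$ is the transition matrix of $(y_t,s_t)$ and the determinant is positive. By Cramer's rule, these are polynomials of degree $O(mS)$ in $\beta$ and the $O(m^2S^2A)$ entries of $\sigma$.

For fixed $S$ and $A$, there are $O(\epsilon^{-2})$ variables, while $|\mathcal G|$ has order $\epsilon^{-5/2}$. Lemma B.3 bounds the number of served sets by $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$. For small $\epsilon$ this is less than $2^{|\mathcal G|}$, a contradiction. ∎
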